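# On empirically testable conditions for adjusting for a non-differentially mismeasured discrete confounder

Claude

*Autonomous unpublished manuscript*

**Abstract:** Adjusting for a non-differentially mismeasured confounder is commonly expected to give an effect measure between the crude and the true ones. For discrete confounders with more than two levels, the existing guarantees restrict how the unobserved confounder affects the exposure and the outcome, so the data cannot confirm them. We give conditions that the data can confirm, for any number of levels and for discrete or continuous exposures. Plot the mean outcome against the inverse probability weight over the levels of the proxy. Suppose that this plot rises for one exposure level and falls for the other, and that the slopes in each plot differ by a factor of at most $((1+\rho)/(1-\rho))^2$, where $\rho$ is a lower bound on the canonical correlations between confounder and proxy. Then the adjusted effect lies between the crude and the true ones. Without any monotonicity, we obtain two-sided bounds on the true effect and a condition under which adjusting reduces bias. The constants in these conditions are best possible. We also show how to compute $\rho$ from the observed distribution, so that only the causal graph and the number of confounder levels have to be assumed. Finally, the observed distribution alone can guarantee a reduction of bias, on an open set of distributions, if and only if the exposure–outcome table has more cells than the confounder has levels.

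**Keywords:** bias, causal inference, confounding, misclassification, partial identification

**MSC 2020:** 62D20

## 1 Introduction

When a confounder is recorded with error, investigators usually adjust for the recorded version. Greenland [1] argued that, if the error is non-differential, this moves the crude effect part of the way to the true one. Ogburn and VanderWeele [2] showed that the claim can fail, and proved it for a binary confounder that affects the outcome monotonically. Conditions for ordinal confounders were proposed by Ogburn and VanderWeele [3] and by Peña, Balgi, Sjölander, and Gabriel [4]. The latter authors also treated a non-monotonic case, in which the confounder is uniformly distributed and both the exposure and the proxy depend on it in a fully symmetric way. Zhang and Lee [5] covered ordinal and continuous confounders by combining monotonicity with regression dependence between confounder and proxy.

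All these conditions describe the effects of a variable that is not observed. For a binary confounder, Peña [6] removed this difficulty by showing that monotonicity in the proxy is enough; see ref. [7] for further results on that case. With more levels, the assumptions in ref. [5] have observable consequences, but those consequences do not imply the conclusion. Peña et al. [4] gave a testable condition for linear Gaussian models, and asked whether realistic testable conditions exist in other settings.

We answer this question for categorical confounders. In Section 3, we show that monotonicity in the proxy implies Greenland's ordering for any number of levels, provided that the proxy is accurate enough relative to an observable ratio of slopes. In Section 4, we drop monotonicity. Beyond the causal graph and positivity, the only unobservable input to these sections is one number that measures the quality of the proxy. In Section 5, we bound this number from the observed distribution, and we determine for which table sizes the data alone can justify adjusting.

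Some related work uses more information than we do. Under rank conditions, the true effect is identified by a known misclassification matrix [8] or by a second proxy [9]. Hu and Shum [10] use three proxies of a binary confounder to test whether one of them can safely enter a linear regression.

Our proofs also build on known ideas. The expression of the residual bias as a covariance is a case of the omitted variable formula of Chernozhukov et al. [11, Theorem 2]. We bound it by polarization, as in the proof of Wielandt's inequality [12, Section 7.4]. The bounds in Sections 4 and 5 have analogues for linear models [13,14]. The main new step is to compare the residual bias with a second bilinear form, which is also unidentified but whose sign can be read from the data.

## 2 Preliminaries

Let $A$ be a discrete or continuous exposure, and $Y$ an outcome with finite conditional means. Let $C$ be an unobserved categorical variable that suffices to control confounding. Let $D$ be an observed categorical proxy with $(A,Y)\perp D\mid C$. Both $C$ and $D$ have finitely many levels, at least two, and each level has positive probability. The levels need not be ordered.

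We contrast two exposure levels $a$ and $\bar a$, and assume that $p(a|c)$ and $p(\bar a|c)$ are positive for all $c$. Here, $p()$ is a probability or a density. Every definition given for $a$ also applies to $\bar a$. We call a distribution of $(A,C,D,Y)$ with these properties a *model*, and say that it *explains* its margin $p(A,D,Y)$.

As in ref. [4], let

$$E[Y_a]=\sum_c E[Y|a,c]p(c),\qquad S_a=\sum_d E[Y|a,d]p(d),$$

and

$$RD_{\rm true}=E[Y_a]-E[Y_{\bar a}],\qquad RD_{\rm obs}=S_a-S_{\bar a},\qquad RD_{\rm crude}=E[Y|a]-E[Y|\bar a].$$

Our conditions involve the observed outcome regression and the observed stabilized weight,

$$\mu_a(d)=E[Y|a,d],\qquad \omega_a(d)=\frac{p(a)}{p(a|d)}.$$

We say that the level $a$ is *concordant* if

$$(\mu_a(d)-\mu_a(d'))(\omega_a(d)-\omega_a(d'))\ge0\quad\text{for all }d,d',\tag{1}$$

and *discordant* if all these products are non-positive. The observed distribution is *monotonic in $D$* if one of $a$ and $\bar a$ is concordant and the other is discordant. For example, this holds if $A$ is binary and $p(a|D)$, $E[Y|a,D]$, and $E[Y|\bar a,D]$ are all non-decreasing in an ordinal $D$.

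For a concordant or discordant level $a$, consider the segments that join distinct points of the form $(\omega_a(d),\mu_a(d))$. The *slope ratio* $\kappa_a$ is their largest absolute slope divided by their smallest. It suffices to inspect neighboring points. We set $\kappa_a=1$ if $\mu_a$ or $\omega_a$ is constant. Otherwise, we set $\kappa_a=\infty$ if some segment is horizontal or vertical.

Finally, we measure the quality of the proxy by its *validity* $\rho_a\in[0,1]$, defined by

$$\rho_a^2=\min_f\frac{\operatorname{var}\big(E[f(C)|a,D]\,\big|\,a\big)}{\operatorname{var}(f(C)|a)},\tag{2}$$

where $f$ ranges over the non-constant functions. Thus, among subjects with exposure $a$, the proxy explains at least a fraction $\rho_a^2$ of the variance of every function of the confounder. When $C$ and $D$ have equally many levels, $\rho_a$ is their smallest canonical correlation given $a$, and it is positive exactly when the matrix $p(D|C)$ is invertible. We say that $D$ has *validity at least $\rho$* if $\rho_a\ge\rho$ and $\rho_{\bar a}\ge\rho$. Throughout, $0<\rho<1$.

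## 3 Monotonic settings

The following theorem is our main result. It assumes no monotonicity in $C$, and no particular shape of the misclassification matrix.

**Theorem 1.** *Let the observed distribution be monotonic in $D$, and let $D$ have validity at least $\rho$. If*

$$\max(\kappa_a,\kappa_{\bar a})\le\left(\frac{1+\rho}{1-\rho}\right)^2,\tag{3}$$

*then $RD_{\rm obs}$ lies between $RD_{\rm true}$ and $RD_{\rm crude}$. More precisely, if $a$ is the concordant level, then*

$$E[Y|a]\le S_a\le E[Y_a]\quad\text{and}\quad E[Y|\bar a]\ge S_{\bar a}\ge E[Y_{\bar a}].$$

The last display gives the same ordering for the risk ratio and the odds ratio. When $C$ and $D$ are binary and dependent, both slope ratios equal 1, and (3) holds automatically. Hence, the theorem contains the testable result in ref. [6].

Condition (3) is mild. A validity of 0.5 permits slope ratios up to 9, and a validity of 0.8 permits slope ratios up to 81. For example, let $A$ be binary, and let $D$ have five levels with $p(a|d)=0.2,0.3,0.4,0.5,0.6$. Suppose that the observed risk rises linearly with $d$ in both exposure groups. Then $\kappa_a=5$ and $\kappa_{\bar a}=2.8$, so a validity of 0.39 is enough. By Theorem 8 below, it is also enough that all sensitivities and predictive values are at least 70%.

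The constant in (3) cannot be improved, even with three levels. Call a model a *null model* if $A$ and $Y$ are binary and $Y\perp A\mid C$, so that $RD_{\rm true}=0$.

**Theorem 2.** *Let $\kappa>((1+\rho)/(1-\rho))^2$. There is a null model with ternary $C$ and $D$ that is monotonic in $D$, has validity at least $\rho$ and slope ratios at most $\kappa$, and in which $RD_{\rm obs}$ does not lie between $RD_{\rm true}$ and $RD_{\rm crude}$.*

In particular, the result in ref. [6] fails for three levels at every $\rho<1$ unless a condition such as (3) is added. The next theorem shows that, at each exposure level, monotonicity in the proxy is necessary for the ordering to be guaranteed.

**Theorem 3.** *Let $A$ and $Y$ have finitely many levels, and let $p(A,D,Y)$ be strictly positive. Suppose that $S_a\ne E[Y|a]$ and that $a$ is neither concordant nor discordant. Then, for every $\rho<1$, this distribution is explained by a model in which $C$ has as many levels as $D$, the validity is at least $\rho$, and $S_a$ does not lie between $E[Y_a]$ and $E[Y|a]$.*

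### 3.1 Large slope ratios

A slope ratio is infinite when, for instance, the observed risk is flat over only a part of the range of $D$. Adjustment may then overshoot the true effect. It is nevertheless an improvement if the extreme levels of the proxy are not too rare.

For a concordant or discordant level $a$, order the levels of $D$ so that both $\mu_a$ and $\omega_a$ are monotonic. We call the first and the last ones the *extreme levels* for $a$.

**Theorem 4.** *Let the observed distribution be monotonic in $D$, and let $D$ have validity at least $\rho$. Suppose that, given either exposure level, each of its two extreme levels has probability at least $q>0$. If*

$$\rho\ge\frac1{1+\sqrt q},\tag{4}$$

*then $|RD_{\rm obs}-RD_{\rm true}|\le|RD_{\rm crude}-RD_{\rm true}|$. Conversely, if $q\le1/5$ and (4) fails, then some null model with four-level $C$ and $D$ satisfies the other assumptions and violates the conclusion.*

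For instance, a validity of 0.7 suffices when $q=1/5$, whatever the slopes are.

## 4 Non-monotonic settings

We now allow any pattern in the observed distribution. Let

$$\Delta=RD_{\rm obs}-RD_{\rm crude},\qquad \Sigma=\sum_{a'\in\{a,\bar a\}}\operatorname{sd}(\mu_{a'}(D)|a')\operatorname{sd}(\omega_{a'}(D)|a').$$

Both quantities are observable. By Lemma 11 in the Appendix, $\Delta=\operatorname{cov}(\mu_a,\omega_a|a)-\operatorname{cov}(\mu_{\bar a},\omega_{\bar a}|\bar a)$. Hence $|\Delta|\le\Sigma$, and $\Delta/\Sigma$ is a pooled correlation between the outcome regression and the weights.

**Theorem 5.** *Let $D$ have validity at least $\rho$, and let $\eta=1/\rho^2-1$. Then*

$$RD_{\rm obs}+\frac\eta2(\Delta-\Sigma)\le RD_{\rm true}\le RD_{\rm obs}+\frac\eta2(\Delta+\Sigma).\tag{5}$$

**Corollary 6.** *Let $D$ have validity at least $\rho$. If $|\Delta|\ge(1-\rho^2)\Sigma$, then $|RD_{\rm obs}-RD_{\rm true}|\le|RD_{\rm crude}-RD_{\rm true}|$.*

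In words, adjusting cannot increase the bias when the absolute pooled correlation and the squared validity add up to at least 1. In contrast to ref. [4, Theorem 3], no uniformity or symmetry is required.

Applying the Cauchy–Schwarz inequality to the residual bias, as in ref. [11], gives the interval $RD_{\rm obs}\pm\eta\Sigma$. Interval (5) is half as wide, and its center lies beyond $RD_{\rm obs}$, on the side away from $RD_{\rm crude}$. The gain comes from using the variance ratio in (2) for all linear combinations of $E[Y|a,C]$ and $1/p(a|C)$, and likewise for $\bar a$. No other functions enter the proof. Therefore, Theorem 5 and Corollary 6 also hold for continuous or multivariate confounders, if these combinations have finite variance and variance ratio at least $\rho^2$.

Neither result can be improved in terms of $\Delta/\Sigma$ and $\rho$.

**Theorem 7.** *Consider the null models with ternary $C$ and $D$ and validity at least $\rho$.*

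*(i) For every $r\in(-1,1)$ and either choice of sign, there are such models in which $\big(\Delta/\Sigma,\ (RD_{\rm true}-RD_{\rm obs})/\Sigma\big)$ is arbitrarily close to $(r,\ \eta(r\pm1)/2)$.*

*(ii) For every $r_0<1-\rho^2$, there is such a model with $|\Delta|\ge r_0\Sigma$ in which $RD_{\rm crude}$ is strictly closer to $RD_{\rm true}$ than $RD_{\rm obs}$ is.*

## 5 Unknown validity

In this section, $C$ and $D$ both have levels $1,\dots,K$. We bound the validity first from error rates, and then from the observed distribution alone.

For the latter bound, let $B_1,\dots,B_n$ be strata defined by values of $A$ and $Y$. Let $\alpha_1,\dots,\alpha_n$ be probabilities such that $\sum_j\alpha_jp(D|B_j)=p(D|a)$. Define the observable quantity $\underline\rho_a\ge0$ by

$$\underline\rho_a^2=\min_\varphi\frac{\sum_j\alpha_j\big(E[\varphi(D)|B_j]-E[\varphi(D)|a]\big)^2}{\operatorname{var}(\varphi(D)|a)},\tag{6}$$

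where $\varphi$ ranges over the non-constant functions. One choice that is always available is to divide the group $A=a$ according to $Y$. If $Y$ has $K$ levels, $\underline\rho_a$ is then the smallest canonical correlation between $D$ and $Y$ given $a$. A non-binary exposure supplies further strata, because the $B_j$ may involve exposure levels other than the two being contrasted.

**Theorem 8.** *Let $C$ and $D$ have levels $1,\dots,K$, and let $\varepsilon<1/2$.*

*(i) If $p(D\ne c\,|\,C=c)\le\varepsilon$ and $p(C\ne c\,|\,a,D=c)\le\varepsilon$ for all $c$, then $\rho_a\ge1-2\varepsilon$.*

*(ii) If $p(D\ne c\,|\,C=c)\le\varepsilon$ for all $c$, then $\rho_a^2\ge1-\varepsilon(1-\varepsilon)(1/q_1+1/q_2)$, where $q_1$ and $q_2$ are the two smallest entries of $p(D|a)$.*

*(iii) In every model, $\rho_a\ge\underline\rho_a$.*

Part (iii) gives the fully testable conditions that we set out to find.

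**Corollary 9.** *Let $C$ and $D$ have $K$ levels. Suppose that the observed distribution is monotonic in $D$ and satisfies (3) for some positive $\rho\le\min(\underline\rho_a,\underline\rho_{\bar a})$. Then $RD_{\rm obs}$ lies between $RD_{\rm true}$ and $RD_{\rm crude}$. For every $K$, these conditions hold on a non-empty open set of observed distributions with binary $A$ and $K$-level $Y$.*

The same value of $\rho$ may be used in Theorems 4 and 5 and in Corollary 6.

The corollary does not require strong associations. For example, let $A$ be binary, let $D$ be uniform on $\{1,2,3\}$, and let $p(a|d)=0.4,0.5,0.6$. In both exposure groups, let $Y\in\{1,2,3\}$ equal $D$ with probability $1/2$ and take each other value with probability $1/4$. This distribution is monotonic in $D$, both slope ratios are 1.5, and $\underline\rho_a,\underline\rho_{\bar a}>0.2$ (see Appendix C). Since $(1.2/0.8)^2=2.25$, the corollary applies. Here $RD_{\rm crude}=1/15$ and $RD_{\rm obs}=0$. We conclude that $RD_{\rm true}\le0$ for every ternary confounder and every non-differential misclassification that could have produced the data.

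The last theorem determines when a guarantee from the data alone is possible.

**Theorem 10.** *Let $A$ have $J\ge2$ levels, let $Y$ have $L\ge2$ levels, and consider models in which $C$ and $D$ have $K\ge2$ levels.*

*(i) If $K\ge JL$, then every strictly positive observed distribution is explained by a model in which $RD_{\rm true}=RD_{\rm crude}$.*

*(ii) If $K<JL$, then there is a non-empty open set of observed distributions such that $|RD_{\rm obs}-RD_{\rm true}|<|RD_{\rm crude}-RD_{\rm true}|$ in every model that explains one of them.*

For binary exposure and outcome, the data alone can therefore justify adjusting for a confounder with two or three levels. With four or more levels and a strictly positive table, some outside information is indispensable. Sections 3 and 4 show that one number describing the measurement can be enough.

## 6 Discussion

We have shown that the usual assumptions about the effects of an unobserved categorical confounder can be replaced by conditions on the observed distribution, together with a lower bound on the validity of the proxy. When the exposure and the outcome are rich enough, the same distribution supplies that bound. The results concern population quantities. For a finite table, a test with level $\alpha$ is obtained by checking that the relevant condition holds throughout a $1-\alpha$ confidence region for $p(A,D,Y)$.

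There are two limitations. First, our constants are best possible for the summaries in which they are expressed, but we do not claim that (5) is the identified set for every observed distribution. Second, the validity is zero when the proxy has fewer levels than the confounder. Theorem 1 then gives no conclusion, and assumptions about the confounder, such as those in ref. [5], remain useful. It is open whether the set of all observed distributions that guarantee a reduction of bias has a tractable description when $K<JL$.

# Appendix

## A Proofs for Section 3

For a joint distribution of $(C,D)$ with strictly positive margins, let $Pf(d)=E[f(C)|d]$. The adjoint of $P$ is $P^*\varphi(c)=E[\varphi(D)|c]$. Define the symmetric bilinear forms

$$\begin{aligned}V(f,g)&=\operatorname{cov}(Pf(D),Pg(D)),\\ R(f,g)&=E[\operatorname{cov}(f(C),g(C)|D)],\\ W(f,g)&=E[\operatorname{cov}(Pf(D),Pg(D)|C)].\end{aligned}$$

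Adding constants to $f$ or $g$ does not change these forms. The validity of the distribution is defined as in (2). A subscript $a$ means that the distribution is $p(C,D|a)$.

Writing a covariance in terms of two independent copies gives

$$W(f,g)=\frac12\sum_{c,d,d'}p(c)p(d|c)p(d'|c)\,\big(Pf(d)-Pf(d')\big)\big(Pg(d)-Pg(d')\big).\tag{7}$$

The coefficients in (7) are unknown, but they are non-negative.

We write $b=RD_{\rm true}-RD_{\rm obs}$. Since $RD_{\rm true}-RD_{\rm crude}=b+\Delta$,

$$|RD_{\rm obs}-RD_{\rm true}|\le|RD_{\rm crude}-RD_{\rm true}|\iff\Delta(2b+\Delta)\ge0.\tag{8}$$

**Lemma 11.** *Let $m_a(c)=E[Y|a,c]$ and $w_a(c)=p(a)/p(a|c)$. Then $P_am_a=\mu_a$, $P_aw_a=\omega_a$, and*

$$S_a-E[Y|a]=V_a(m_a,w_a),\qquad E[Y_a]-S_a=R_a(m_a,w_a).$$

**Proof.** The first identity follows from $Y\perp D\mid(A,C)$. The second follows from $p(c|a,d)=p(a|c)p(c|d)/p(a|d)$.

Next, $p(c|a)w_a(c)=p(c)$ and $p(d|a)\omega_a(d)=p(d)$. Hence, both weights have mean 1 given $a$, and

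$$E[Y_a]-E[Y|a]=\operatorname{cov}(m_a,w_a|a),\qquad S_a-E[Y|a]=\operatorname{cov}(\mu_a,\omega_a|a).$$

The second covariance is $V_a(m_a,w_a)$. By the law of total covariance, the first is $V_a(m_a,w_a)+R_a(m_a,w_a)$. $\square$

**Lemma 12.** *If the validity is at least $\rho$, then for all $f$,*

$$W(f,f)\le R(f,f)\le\rho^{-2}W(f,f),\tag{9}$$

$$R(f,f)\ge\rho^{-2}W(f,f)-(1/\rho-1)^2V(f,f),\tag{10}$$

$$0\le R(f,f)\le(1/\rho^2-1)V(f,f).\tag{11}$$

**Proof.** The operator $M=P^*P$ is self-adjoint for $\langle f,g\rangle=E[f(C)g(C)]$, and it preserves the space of functions with mean zero. On this space,

$$V(f,f)=\langle f,Mf\rangle,\qquad R(f,f)=\langle f,(I-M)f\rangle,$$

$$W(f,f)=E[(Pf)^2]-E[(P^*Pf)^2]=\langle f,(M-M^2)f\rangle.$$

The eigenvalues of $M$ on this space lie in $[\rho^2,1]$, by (2) and because $R(f,f)\ge0$. An orthonormal eigenbasis diagonalizes all three forms. At an eigenvalue $\lambda$, the forms $V$, $R$, and $W$ take the values $\lambda$, $1-\lambda$, and $\lambda(1-\lambda)$. This gives (9) and (11). Inequality (10) follows from

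$$1-\lambda-\frac{\lambda(1-\lambda)}{\rho^2}+\frac{(1-\rho)^2\lambda}{\rho^2}=\frac{(\lambda-\rho)^2}{\rho^2}.\qquad\square$$

If the validity is positive and $\mu_a$ or $\omega_a$ is constant, then $m_a$ or $w_a$ is constant. In that case $E[Y|a]=S_a=E[Y_a]$, and the bounds for level $a$ needed in Theorems 1, 4, and 5 hold trivially. We omit this case from their proofs.

**Proof of Theorem 1.** Let $a$ be concordant, and drop the subscript $a$. By (1), $V(m,w)=\operatorname{cov}(\mu,\omega)\ge0$. By Lemma 11, it remains to show that $R(m,w)\ge0$.

After multiplying $m$ by a positive constant, we may assume that all the slopes lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Any $s$ in this interval satisfies

$$\frac{|s-1|}{s+1}\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\le\rho,$$

where the last inequality is (3). Let $u=(m+w)/2$ and $v=(m-w)/2$. Then $Pu=(\mu+\omega)/2$ and $Pv=(\mu-\omega)/2$, so

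$$|Pv(d)-Pv(d')|\le\rho\,|Pu(d)-Pu(d')|\quad\text{for all }d,d'.$$

By (7), $W(v,v)\le\rho^2W(u,u)$. Therefore, (9) gives

$$R(m,w)=R(u,u)-R(v,v)\ge W(u,u)-\rho^{-2}W(v,v)\ge0.$$

For the discordant level, apply the same argument to $-Y$. Subtracting the two chains of inequalities orders the risk differences. $\square$

The next two lemmas provide our counterexamples.

**Lemma 13.** *Fix a distribution of $(C,D)$ with validity greater than $\rho$, and non-constant functions $f$ and $g$. For small $t>0$, there are null models with validity at least $\rho$ such that, as $t\to0$, both $p(C,D|a)$ and $p(C,D|\bar a)$ tend to the fixed distribution, and*

$$\frac{\Delta}{2t^2}\to V(f,g),\qquad\frac b{2t^2}\to R(f,g),\qquad\frac\Sigma{2t^2}\to\sqrt{V(f,f)V(g,g)}.$$

*If $Pf$ and $Pg$ are strictly increasing in some order of the levels of $D$, then these models are monotonic in $D$. Their extreme levels are the first and last in that order, and both slope ratios tend to that of the points $(Pg(d),Pf(d))$.*

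**Proof.** Center $g$. Keep the distribution of $(C,D)$, and set

$$p(a|c)=\frac{1-tg(c)}2,\qquad p(\bar a|c)=\frac{1+tg(c)}2,\qquad p(Y=1|A,c)=\frac12+tf(c).$$

The two conditional distributions of $(C,D)$ converge to the fixed one. Hence, so do their operators, forms, and validities. Moreover,

$$\frac{m_a-1/2}t=\frac{m_{\bar a}-1/2}t=f,\qquad\frac{w_a-1}t\to g,\qquad\frac{w_{\bar a}-1}t\to-g.$$

It follows that $(\mu_a-1/2)/t$ and $(\mu_{\bar a}-1/2)/t$ tend to $Pf$, while $(\omega_a-1)/t\to Pg$ and $(\omega_{\bar a}-1)/t\to-Pg$. All the claims follow from these limits and Lemma 11. $\square$

**Lemma 14.** *Let $q,s>0$ with $2q+s\le1$, and let $0<\lambda<1$. Let $D$ take the values $1,2,3$ with probabilities $q,s,q$. If $2q+s<1$, add a level 4 with the remaining probability. Let $C=D$ when $D\ne2$. When $D=2$, let $C$ take the values $1,2,3$ with probabilities $(1-\lambda)/2,\ \lambda,\ (1-\lambda)/2$. Then $P$ is invertible and the squared validity is $\lambda\beta$, where*

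$$\beta=\frac{2q}{2q+s(1-\lambda)}.$$

**Proof.** Levels 1 and 3 of $C$ are recorded correctly with probability $\beta$, and otherwise as 2. The remaining levels are always recorded correctly. Thus $\det P=\lambda$ and $\det P^*=\beta^2$.

The operator $P^*P$ fixes the indicator of $\{1,2,3\}$, and also that of level 4 if it is present. It multiplies $1_{\{3\}}-1_{\{1\}}$ by $\beta$. Its determinant is $\lambda\beta^2$, so the remaining eigenvalue is $\lambda\beta$, which is the smallest. $\square$

**Proof of Theorem 2.** Choose $\lambda$ and $\theta$ with

$$\rho<\sqrt\lambda<\theta<\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Use Lemma 14 with $2q+s=1$, and take $s$ so small that $\lambda\beta>\rho^2$. Let $f=(-1,\theta/\lambda,1)$ and $g=(-1,-\theta/\lambda,1)$.

Then $Pf=(-1,\theta,1)$ and $Pg=(-1,-\theta,1)$ are strictly increasing, so $V(f,g)>0$. Their slope ratio is $((1+\theta)/(1-\theta))^2<\kappa$. Only $D=2$ contributes to $R$, and

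$$R(f,g)=s\left(1-\lambda-\frac{\theta^2}\lambda+\theta^2\right)=s(1-\lambda)\left(1-\frac{\theta^2}\lambda\right)<0.$$

Lemma 13 gives a model of the required kind with $\Delta>0$ and $b<0$. In it, $RD_{\rm obs}$ exceeds both $RD_{\rm crude}$ and $RD_{\rm true}$. $\square$

**Proof of Theorem 3.** Choose levels $i$ and $j$ whose product in (1) has the sign opposite to that of $S_a-E[Y|a]$. Write $z$ for a value of $(A,Y)$. For small $\varepsilon>0$, set

$$p(z,C=i)=\frac{p(z,D=i)}{1-\varepsilon},\qquad p(z,C=j)=p(z,D=j)-\frac{\varepsilon\,p(z,D=i)}{1-\varepsilon},$$

and $p(z,C=c)=p(z,D=c)$ for the other levels. Let level $i$ be recorded as $j$ with probability $\varepsilon$, and let there be no other errors. This model explains the observed distribution, and its validity tends to 1 as $\varepsilon\to0$.

Every value of $D$ other than $j$ determines $C$. With $\gamma=p(C=i|a,D=j)\in(0,1)$, we get

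$$R_a(m_a,w_a)=p(D=j|a)\,\gamma(1-\gamma)\,(m_a(i)-m_a(j))(w_a(i)-w_a(j)).$$

Also, $\mu_a(i)-\mu_a(j)=(1-\gamma)(m_a(i)-m_a(j))$, and likewise for $\omega_a$ and $w_a$. By Lemma 11, $E[Y_a]-S_a$ and $S_a-E[Y|a]$ are non-zero and have opposite signs. $\square$

**Proof of Theorem 4.** Replacing $Y$ by $-Y$ if necessary, let $a$ be the concordant level. Drop the subscript $a$, rescale $m$ and $w$ so that $V(m,m)=V(w,w)=1$, and let $r=V(m,w)$.

We first show that $r\ge q/(1-q)$. Order the levels of $D$ so that $\mu$ and $\omega$ are non-decreasing, with the extreme levels at the ends. For each level $i$ except the last, let $F_i=p(D\le i|a)\in[q,1-q]$, and let $I_i$ be the standardized indicator of $D>i$. For $i\le j$,

$$\operatorname{cov}(I_i,I_j)=\sqrt{\frac{F_i(1-F_j)}{(1-F_i)F_j}}\ge\frac q{1-q}.$$

Up to additive constants, $\mu=\sum_ix_iI_i$ and $\omega=\sum_iy_iI_i$ with $x_i,y_i\ge0$. Both functions have standard deviation 1, so the triangle inequality gives $\sum_ix_i\ge1$ and $\sum_iy_i\ge1$. Hence $r\ge q/(1-q)$ or, equivalently, $r\ge q(1+r)$.

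Let $u=(m+w)/2$ and $v=(m-w)/2$, so that $V(u,u)=(1+r)/2$. By (1) and (7), $W(m,w)\ge0$. By (4), $(1/\rho-1)^2\le q$. Applying (10) to $u$ and (9) to $v$ gives

$$R(m,w)\ge\rho^{-2}W(m,w)-(1/\rho-1)^2\,\frac{1+r}2\ge-\frac{q(1+r)}2\ge-\frac r2.$$

Undoing the scaling, $2R_a(m_a,w_a)+V_a(m_a,w_a)\ge0$. The reverse inequality holds for the discordant level $\bar a$. Thus $\Delta\ge0$ and $2b+\Delta\ge0$, and (8) proves the first claim.

For the converse, note that $2q(2+\sqrt q)<1$ when $q\le1/5$. Choose $\lambda>\rho$ slightly below $1/(1+\sqrt q)$, and then $q'$ slightly above $q$, so that

$$2q'(1+1/\lambda)<1\quad\text{and}\quad q'<(1/\lambda-1)^2.$$

Use Lemma 14 with $q'$ in place of $q$ and with $s=2q'/\lambda$. Then $\beta=\lambda$, so the validity is $\lambda$. Let $k=(1-\lambda)/(2\lambda)$, $f=(-1,k,0,0)$, and $g=(0,-k,1,0)$. Then $Pf=(-1,0,0,0)$, $Pg=(0,0,1,0)$, and

$$V(f,g)=q'^2,\qquad R(f,g)=-s\lambda k^2=-\frac{q'}2(1/\lambda-1)^2.$$

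Hence $V(f,g)>0$ and $2R(f,g)+V(f,g)<0$. Since $P$ is invertible, we can perturb $f$ and $g$ so that these inequalities persist and $Pf$ and $Pg$ are strictly increasing in the order $1,2,4,3$. The extreme levels are then 1 and 3, each with probability $q'>q$. Lemma 13 and (8) complete the proof. $\square$

## B Proofs for Section 4

**Proof of Theorem 5.** Consider the level $a$. Scale $m$ and $w$, and define $r$, $u$, and $v$, as in the proof of Theorem 4. Then $V(u,u)=(1+r)/2$ and $V(v,v)=(1-r)/2$. Since $R(m,w)=R(u,u)-R(v,v)$, inequality (11) gives

$$-\frac\eta2(1-r)\le R(m,w)\le\frac\eta2(1+r).$$

Undoing the scaling,

$$\left|R_a(m_a,w_a)-\frac\eta2V_a(m_a,w_a)\right|\le\frac\eta2\operatorname{sd}(\mu_a|a)\operatorname{sd}(\omega_a|a).$$

The same holds for $\bar a$. By Lemma 11 and the triangle inequality, $|b-\eta\Delta/2|\le\eta\Sigma/2$. $\square$

**Proof of Corollary 6.** By symmetry, assume that $\Delta\ge0$. Then (5) gives

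$$2b+\Delta\ge(1+\eta)\Delta-\eta\Sigma=\frac{\Delta-(1-\rho^2)\Sigma}{\rho^2}\ge0,$$

and (8) applies. $\square$

**Proof of Theorem 7.** Let $\rho<\tau<1$ and $\eta'=1/\tau^2-1$. Let $C$ be uniform on $\{1,2,3\}$. Let levels 1 and 2 be recorded as each other with probability $(1-\tau)/2$, and let there be no other errors.

Let $e_1$ and $e_2$ be the standardized versions of $(1,-1,0)$ and $(0,0,1)$. They are orthonormal, with $Pe_1=\tau e_1$ and $Pe_2=e_2$. Hence, the validity is $\tau$. Put $x=\sqrt{(1+r)/2}$ and $y=\sqrt{(1-r)/2}$, and let

$$f=xe_2+ye_1/\tau,\qquad g=xe_2-ye_1/\tau.$$

Then $V(f,f)=V(g,g)=1$, $V(f,g)=r$, and $R(f,g)=\eta'(r-1)/2$. Exchanging the roles of $e_2$ and $e_1/\tau$ leaves the values of $V$ unchanged, and gives $R(f,g)=\eta'(r+1)/2$. Part (i) follows from Lemma 13 by letting $\tau$ decrease to $\rho$.

For part (ii), choose $\tau$ and $r$ with $\max(r_0,0)<r<1-\tau^2$. The first pair $f,g$ then satisfies

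$$2R(f,g)+V(f,g)=\frac{r-(1-\tau^2)}{\tau^2}<0.$$

Now apply Lemma 13 and (8). $\square$

## C Proofs for Section 5

**Proof of Theorem 8.** All probabilities and moments in part (i) are conditional on $a$. Let $\pi_{cd}=p(c,d|a)$, and let $n_c$ be the average of $p(C=c|a)$ and $p(D=c|a)$. By assumption, $\pi_{cc}\ge(1-\varepsilon)n_c$. Let $f\ne0$ satisfy $E[f(C)]=0$. Since $f(c)f(d)\ge-(f(c)^2+f(d)^2)/2$,

$$\begin{aligned}E[f(C)f(D)]&\ge\sum_c(2\pi_{cc}-n_c)f(c)^2\\&\ge(1-2\varepsilon)\sum_cn_cf(c)^2\\&\ge(1-2\varepsilon)\sqrt{E[f(C)^2]E[f(D)^2]}.\end{aligned}$$

The left side equals $E[Pf(D)f(D)]$, which is at most $\sqrt{E[Pf(D)^2]E[f(D)^2]}$. This proves (i).

Because $C$ and $D$ have equally many levels, $P_a$ and $P_a^*$ have the same singular values on the functions with mean zero. Therefore,

$$\rho_a^2=\min_\varphi\frac{\operatorname{var}\big(E[\varphi(D)|C]\,\big|\,a\big)}{\operatorname{var}(\varphi(D)|a)}.\tag{12}$$

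For (ii), normalize $\varphi$ to have minimum 0 and maximum 1. The levels where these are attained give $\operatorname{var}(\varphi(D)|a)\ge(1/q_1+1/q_2)^{-1}$. On the other hand, $\operatorname{var}(\varphi(D)|c)$ is convex in $\varphi\in[0,1]^K$, so it is largest at a vector of zeros and ones. For such a vector, $\varphi(D)$ equals $\varphi(c)$ with probability at least $1-\varepsilon$ given $c$. Hence $\operatorname{var}(\varphi(D)|c)\le\varepsilon(1-\varepsilon)$. The law of total variance and (12) give (ii).

For (iii), we may assume that $\underline\rho_a>0$. Let $\psi(c)=E[\varphi(D)|c]$. Non-differential mismeasurement implies that $E[\varphi(D)|B_j]=E[\psi(C)|B_j]$ and $E[\varphi(D)|a]=E[\psi(C)|a]$. If $\psi=0$, then the numerator in (6) vanishes, so $\varphi$ is constant and thus zero. The matrix $p(D|C)$ is therefore invertible.

This matrix maps both $\sum_j\alpha_jp(C|B_j)$ and $p(C|a)$ to $p(D|a)$, so these two distributions are equal. The variance of a mixture is at least the variance of the means of its components. Hence

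$$\operatorname{var}(\psi(C)|a)\ge\sum_j\alpha_j\big(E[\varphi(D)|B_j]-E[\varphi(D)|a]\big)^2,$$

and (12) gives (iii). $\square$

**Proof of Corollary 9.** The first claim follows from Theorems 1 and 8(iii).

For the second, fix $\tau\in(0,1)$. Let $D$ be uniform and let $p(a|d)=1/2+td$ with $t>0$ small. In both exposure groups, let

$$p(Y=y|A,d)=\tau1_{\{y=d\}}+\frac{1-\tau}K,\qquad y=1,\dots,K.$$

Form the strata by dividing each exposure group according to $Y$. The distribution is monotonic in $D$, with all the regressions and weights strictly monotonic. As $t\to0$, both slope ratios tend to 1, while $\underline\rho_a$ and $\underline\rho_{\bar a}$ tend to $\tau$. For small $t$, all the conditions therefore hold strictly with $\rho=\tau/2$. By continuity, they hold in a neighborhood. $\square$

The example after Corollary 9 has the same outcome distribution, with $K=3$ and $\tau=1/4$. There, $p(D|a)=(16,20,24)/60$ and $p(Y|a)=(19,20,21)/60$. For any function $h$,

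$$\operatorname{var}\big(E[h(Y)|a,D]\,\big|\,a\big)=\frac1{16}\operatorname{var}(h(D)|a),\qquad\operatorname{var}(h(Y)|a)\le\frac{19}{16}\operatorname{var}(h(D)|a).$$

The inequality holds because $p(Y=y|a)\le(19/16)\,p(D=y|a)$ for all $y$. Canonical correlations are symmetric in the two variables, so $\underline\rho_a\ge1/\sqrt{19}>0.2$. The same bound holds for $\bar a$.

**Proof of Theorem 10.** Let $Z=(A,Y)$.

For (i), it suffices to construct a model in which $C$ has $JL$ levels, because a level can be split into identical copies. Index the levels of $C$ by the values of $Z$. For small $\varepsilon>0$, set

$$p(C=z,d)=\frac{p(Z=z,d)-\varepsilon\,p(Z=z)p(d)}{1-\varepsilon},$$

$$p(Z=z|c,d)=(1-\varepsilon)1_{\{z=c\}}+\varepsilon\,p(Z=z).$$

These are strictly positive distributions with $Z\perp D\mid C$. Summing over $c$ recovers $p(Z,D)$. Moreover, $p(C=z)=p(Z=z)$.

If $c=(a',y)$ with $a'\ne a$, then $E[Y|a,c]=E[Y|a]$. If $c=(a,y)$, then

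$$E[Y|a,c]=\frac{(1-\varepsilon)y+\varepsilon\,p(a)E[Y|a]}{1-\varepsilon+\varepsilon\,p(a)},$$

whose average under $p(y|a)$ is again $E[Y|a]$. Hence $E[Y_a]=E[Y|a]$, and likewise for $\bar a$. This proves (i).

For (ii), we use a separable table, in the sense of non-negative matrix factorization [15]. Rescale $Y$ so that its smallest and largest values are 0 and 1. Since $JL\ge K+1$, there are distinct cells

$$z_0=(\bar a,0),\quad z_1=(a,0),\quad z_2=(a,1),\quad z_3,\dots,z_K.$$

Define an observed distribution $p^*$ as follows. Levels 1 and 2 of $D$ have probability $(1-\gamma)/2$ each. The other levels share the probability $\gamma$ equally, where $\gamma=0$ if $K=2$ and $\gamma>0$ otherwise. Moreover,

- given $D=1$, $Z$ equals $z_1$ or $z_0$, each with probability $1/2$;
- given $D=2$, $Z$ equals $z_2$ or $z_0$, with probabilities $1/4$ and $3/4$;
- given $D=d\ge3$, $Z$ equals $z_d$.

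The crude risk difference $RD^*_{\rm crude}$ of $p^*$ is continuous in $\gamma$ and equals $1/3$ at $\gamma=0$. We can therefore fix $\gamma$ so that

$$\left|RD^*_{\rm crude}-\frac{1-\gamma}2\right|>3\gamma.\tag{13}$$

Suppose that strictly positive observed distributions converge to $p^*$, and that each is explained by a model that violates the inequality in (ii). Pass to a subsequence along which $p(C)$, $p(D|C)$, $p(Z|C)$, $RD_{\rm true}$, and $RD_{\rm obs}$ all converge. The limits satisfy

$$p^*(z,d)=\sum_cp(c)p(z|c)p(d|c).$$

Under $p^*$, the cell $z_d$ has positive probability and occurs only together with $D=d$. Hence, for each $d$, some level $c$ has $p(d|c)=1$ in the limit. These $K$ levels exhaust $C$. After relabeling, $C=D$ in the limit.

Both $a$ and $\bar a$ have positive limiting probability at $c=1$ and $c=2$. The contrasts $E[Y|a,c]-E[Y|\bar a,c]$ at these levels therefore converge to 0 and 1, respectively. The remaining contrasts lie in $[-1,1]$ and have limiting total weight $\gamma$. Thus, the limit of $RD_{\rm true}$ is within $\gamma$ of $(1-\gamma)/2$. The same argument applies to $RD_{\rm obs}$.

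Consequently, $|RD_{\rm obs}-RD_{\rm true}|$ has limit at most $2\gamma$, whereas $|RD_{\rm crude}-RD_{\rm true}|$ has limit greater than $2\gamma$ by (13). This contradicts the choice of the models. Hence, (ii) holds for all the strictly positive distributions in some neighborhood of $p^*$, and these form a non-empty open set. $\square$
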